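\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.76]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ro}{\mathsf{r}}
\newcommand{\sci}{\mathsf{s}}
\newcommand{\pa}{\mathsf{p}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\BR}{BR}

\begin{document}
\title{Player sizes and equilibrium convergence in large games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
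We ask which equilibria of a large game are limits of exact Nash equilibria of finite-player games whose players have vanishing, possibly unequal, sizes. The players share a compact metric action space and a continuously differentiable payoff function. Payoffs in the finite-player games may be perturbed by a vanishing common term and by individual terms that are negligible relative to own size. We show that an equilibrium profile is such a limit if and only if no group of players can all gain by trading lotteries in an auxiliary assignment economy. Sizes act as Pareto weights in this economy, and the least asymptotic ratio of largest to smallest size is the supremum of the gain--loss ratios of trades. For pure strategies, the criterion is acyclicity in the sense of revealed preference if sizes may be chosen, and cyclical monotonicity if all sizes must work. At regular equilibria of finite-action games, strict versions of these criteria give strict pure equilibria without any perturbation, for suitable sizes and for all diffuse sizes respectively. An example shows that sizes alone can determine which equilibrium is selected by finite approximation.

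\bigskip
\textbf{JEL classification}: C62; C72

\bigskip
\textbf{Keywords}: Large games, weighted players, Nash equilibrium, Afriat inequalities, equilibrium selection.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec-intro}

A game with a continuum of players, or large game, stands in for a situation with finitely many small players. \citet{CWX2020} justify this idealization by a general closed graph property: a limit of the action distributions of randomized strategy Nash equilibria of finite-player games is an equilibrium distribution of the limit game. They show by examples that some of these limits cannot be reached with pure strategies, and they propose to discard the equilibria of a large game that are not limits at all.

Their finite-player games have two features that disappear in the limit. Each player has her own \emph{size}, which is her weight in the action distribution, and this distribution includes her own action. For the closed graph property, it only matters that the sizes tend to zero. This paper asks what the sizes leave behind. Which equilibrium profiles of a large game are limits of exact equilibria for some sizes, and how unequal must those sizes be? We keep track of the whole distribution of strategies in the population, so that a population in which everyone randomizes differs from one that splits among pure strategies.

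We study games in which all players have the same continuously differentiable payoff function. A player who switches from action $a$ to action $b$ changes the payoff of $b$ by an amount roughly proportional to her size. We call the coefficient the \emph{premium} $\pi(b,a)$. To an equilibrium of the large game we attach an assignment economy, in which a player with strategy $x$ owns the lottery $x$ and values each action $b$ at its expected premium $\pi(b,x)$.

Our main result, Theorem~\ref{thm-main}, states that the equilibrium is a limit of exact equilibria if and only if no finite group of players can all gain by reallocating their lotteries. Moreover, the least asymptotic ratio of largest to smallest size is the supremum, over reallocations, of total gains divided by total losses. The theorem holds for every compact metric action space. It allows the finite-player payoffs to be perturbed by a vanishing common term and by individual terms that are negligible relative to own size. The second restriction is sharp, since individual terms comparable to own size make every equilibrium a limit.

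For pure strategies we obtain three cases, determined by the premia along cycles of actions in use (Theorem~\ref{thm-pure}). If some cycle has only positive premia, no sizes work. If no cycle has a positive total premium, all sizes work. In the remaining case some sizes work, but equal sizes do not. The required sizes are the multipliers in the inequalities of \citet{Afriat1967}. Thus the customary assumption of equal sizes is the least favorable one for pure strategies.

Next we remove the perturbations. At a regular equilibrium of a finite-action game, strict versions of the two cycle conditions yield strict pure equilibria of finite-player games that have exactly the payoff function of the large game (Theorem~\ref{thm-exact}). The first condition does so for suitable sizes, and the second for every diffuse sequence of sizes. We also give a sufficient condition for randomized profiles without perturbations, and we extend the main theorem to finitely many types of players. As an application, we present a three-action game with a continuum of equilibrium distributions, each of which is the only one selected by finite approximation for suitable sizes.

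Section~\ref{sec-model} sets out the models, and Section~\ref{sec-main} states the main results. Section~\ref{sec-ext} contains the two extensions and Section~\ref{sec-app} the application. Section~\ref{sec-lit} discusses earlier work. The proofs are collected in Section~\ref{sec-proofs}.

\section{Basic models}\label{sec-model}

\subsection{Large games}

Let $(I,\mathcal I,\lambda)$ be an atomless probability space of players and $A$ a compact metric space of actions. We write $\cM(A)$ for the Borel probability measures on $A$, with the weak topology, and $\|\cdot\|$ for the sup-norm. In the large game $G$, every player has the same continuous payoff function $u\colon A\times\cM(A)\to\bR$.

A strategy profile is a measurable map $g\colon I\to\cM(A)$. Its \emph{societal summary} is $s(g)=\int_I g\,\dd\lambda$, and its \emph{strategy distribution} is $\mu_g=\lambda g^{-1}\in\cM(\cM(A))$. Let $\BR(\tau)$ be the set of maximizers of $u(\cdot,\tau)$. We call $\tau$ an \emph{equilibrium distribution} if $\tau(\BR(\tau))=1$. A profile $g$ is a Nash equilibrium exactly when $s(g)$ is an equilibrium distribution. We identify an action $a$ with the Dirac measure $\delta_a$. As $\lambda$ is atomless, every equilibrium distribution is the summary of a pure strategy Nash equilibrium.

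We assume throughout that $u$ is \emph{continuously differentiable}: there is a continuous function $K\colon A\times\cM(A)\times A\to\bR$ such that, for all $b$, $\sigma$ and $\sigma'$,
\begin{equation}\label{eq-diff}
u(b,\sigma')-u(b,\sigma)=\int_0^1\!\!\int_A K\bigl(b,\sigma+t(\sigma'-\sigma),a\bigr)\,(\sigma'-\sigma)(\dd a)\,\dd t .
\end{equation}
No differentiability in the player's own action is required.

\begin{defn}[Premium]
The \emph{premium} of a move from $a$ to $b$ at $\sigma$ is
\[
\pi_\sigma(b,a)=K(b,\sigma,b)-K(b,\sigma,a).
\]
For $z,x\in\cM(A)$, let $\pi_\sigma(z,x)=\iint\pi_\sigma(b,a)\,z(\dd b)\,x(\dd a)$.
\end{defn}

This is the rate at which the payoff of $b$ changes as mass moves from $a$ to $b$. When an equilibrium distribution $\tau$ has been fixed, we write $\pi=\pi_\tau$ and $S=\supp\tau$.

Suppose that $A$ is finite. Let $\Pi$ be the matrix $(\pi(b,a))_{b,a\in S}$. For $B\subseteq S$, regard $\bR^B$ as a subspace of $\bR^S$, let $T_B$ consist of the vectors in $\bR^B$ with coordinate sum zero, and let $P_B$ be the orthogonal projection onto $T_B$. A function on $A$ is restricted to $S$ before $P_B$ is applied. Thus $P_Bv=0$ means that $v$ is constant on $B$. The derivative at $0$ of the map $\xi\mapsto P_Su(\cdot,\tau+\xi)$ on $T_S$ is
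\[
J=-P_S\Pi\colon T_S\to T_S .
\]
We call $\tau$ \emph{regular} if $\BR(\tau)=S$ and $J$ is invertible.

\subsection{Finite-player games}

The game $G^n$ has a set $I^n$ of $n$ players, with sizes $\lambda^n(i)>0$ that sum to one. We call $\{\lambda^n\}$ a \emph{size sequence} if $\bar\lambda^n=\max_i\lambda^n(i)$ tends to zero. The \emph{size ratio} of $G^n$ is
\[
\kappa^n=\frac{\max_i\lambda^n(i)}{\min_i\lambda^n(i)} .
\]
As in \citet{CWX2020}, the action profile $(a_j)_{j\in I^n}$ gives player $i$ the payoff $u_i^n\bigl(a_i,\sum_{j}\lambda^n(j)\delta_{a_j}\bigr)$, and players randomize independently. A Nash equilibrium always means an exact one. For a profile $g^n\colon I^n\to\cM(A)$, we define $s(g^n)$ and $\mu_{g^n}$ as above, with $\lambda^n$ in place of $\lambda$. Sequences need only be defined for large $n$.

\begin{defn}[Faithful approximation]\label{defn-faithful}
A sequence $\{G^n\}$ with size sequence $\{\lambda^n\}$ is a \emph{faithful approximation} of $G$ if
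\[
u_i^n(a,\sigma)=u(a,\sigma)+\phi^n(a)+\lambda^n(i)\,\psi_i^n(a),
\]
where $\phi^n,\psi^n_i\in C(A)$, $\|\phi^n\|\to0$ and $\max_i\|\psi^n_i\|\to0$. It is \emph{unperturbed} if $u_i^n=u$ for all $i$ and $n$.
\end{defn}

A faithful approximation converges to $G$ in the sense of \citet{CWX2020}. In addition, it introduces no differences of taste that are comparable to a player's influence on her own payoff.

\begin{defn}[Approximability]
A Nash equilibrium $g$ of $G$ is \emph{approximable} if some faithful approximation has Nash equilibria $g^n$ with $\mu_{g^n}\to\mu_g$. An equilibrium distribution $\tau$ is \emph{purely approximable} with a given size sequence if some faithful approximation with these sizes has pure strategy Nash equilibria $f^n$ with $s(f^n)\to\tau$.
\end{defn}

\section{Main results}\label{sec-main}

We begin with an example. We then characterize the approximable equilibria, specialize to pure strategies, and finally turn to unperturbed games.

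\subsection{A motivating example}

\citet{CWX2020} show that the Rock-Scissors-Paper game with $n\ge2$ equal players has no pure strategy Nash equilibrium. We add a bonus that every player receives, whatever her action.

\begin{exam}\label{exam-rsp}
Let $A=\{\ro,\sci,\pa\}$ and $u(a,\sigma)=u_0(a,\sigma)+\sigma(\sci)+2\sigma(\pa)$, where
\[
u_0(\ro,\sigma)=\sigma(\sci)-\sigma(\pa),\qquad u_0(\sci,\sigma)=\sigma(\pa)-\sigma(\ro),\qquad u_0(\pa,\sigma)=\sigma(\ro)-\sigma(\sci).
\]
The bonus has no effect on incentives in the large game, whose only equilibrium distribution is the uniform one. Let $G^n$ be unperturbed.
\end{exam}

\begin{claim}\label{claim-rsp}
For every size sequence and all large $n$, the game $G^n$ has no pure strategy Nash equilibrium unless $\kappa^n\ge4$. For arbitrarily large $n$, there are sizes with $\kappa^n=4$ for which it has one.
\end{claim}

The threshold comes from the cycle $\ro\to\sci\to\pa\to\ro$, whose premia are $2$, $2$ and $-1$. Along this cycle, gains are four times losses.

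\subsection{Sizes as Pareto weights}

Fix a Nash equilibrium $g$ of $G$, and let $\tau=s(g)$.

\begin{defn}[Trade]
A \emph{trade} at $g$ is a finite list $(x_j,z_j)_{j=1}^m$, with repetitions allowed, such that $x_j\in\supp\mu_g$, $z_j\in\cM(A)$ and $\sum_jz_j=\sum_jx_j$. The gain of participant $j$ is
\[
\Delta_j=\pi(z_j,x_j)-\pi(x_j,x_j).
\]
The trade is \emph{improving} if $\Delta_j>0$ for all $j$. The \emph{gain--loss ratio} $R(g)$ is the least $R\in[1,\infty)$ such that every trade satisfies $\sum_j\Delta_j^+\le R\sum_j\Delta_j^-$. If there is no such $R$, then $R(g)=\infty$.
\end{defn}

\begin{thm}\label{thm-main}
Let $g$ be a Nash equilibrium of $G$.
\begin{itemize}
\item[(i)] $g$ is approximable if and only if there is no improving trade at $g$.
\item[(ii)] If $g^n$ are Nash equilibria of a faithful approximation and $\mu_{g^n}\to\mu_g$, then $\liminf_n\kappa^n\ge R(g)$. If $R(g)<\infty$, then $g$ is approximable with $\kappa^n\le R(g)$ for all $n$.
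\end{itemize}
The necessary conditions in (i) and (ii) also hold for limits along subsequences.
\end{thm}

The idea is as follows. To first order, a player of size $w$ with strategy $x$ maximizes $y+w\pi(\cdot,x)$, where the function $y$ is common to all players. A trade preserves the sum of the lotteries, so $y$ cancels when we add up the participants' incentive constraints. What remains is that the size-weighted sum of their gains is not positive. In particular, $g$ is approximable with equal sizes exactly when no trade has a positive total gain.

In the large game, all profiles with summary $\tau$ are equilibria. The next result shows how restrictive approximability is.

\begin{cor}\label{cor-thin}
Let $A$ be finite, and let $g$ be a Nash equilibrium with no improving trade.
\begin{itemize}
\item[(i)] Suppose that $B\subseteq S$ and that $P_B\Pi$ is injective on $T_B$. Then the strategies in $\supp\mu_g$ with support $B$ lie on one line. If $R(g)=1$, there is at most one of them.
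\item[(ii)] Suppose that $\tau$ is regular, that $\xi\cdot J\xi\ge0$ on $T_S$, and that $\pi(\cdot,\tau)$ is constant on $S$. Then $g(i)=\tau$ for almost all $i$.
\end{itemize}
\end{cor}

Part (ii) applies to the uniform distribution in both motivating examples of \citet{CWX2020}. These are Rock-Scissors-Paper without the bonus and the two-action investment game $u(a,\sigma)=h(\sigma(a))$, where we take $h$ to be $C^1$ with $h'(1/2)>0$. They show that pure equilibria of equal players cannot approach this distribution. We find that, whatever the sizes, equilibria can approach it only if in the limit almost every player randomizes uniformly.

\subsection{Pure strategy equilibria}

Fix an equilibrium distribution $\tau$. A \emph{cycle} is a list $a_1,\dots,a_m$ of $m\ge2$ distinct points of $S$. Its premia are the numbers $\pi(a_{j+1},a_j)$, where $a_{m+1}=a_1$, and its \emph{total premium} is their sum.

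\begin{thm}\label{thm-pure}
Let $\tau$ be an equilibrium distribution of $G$.
\begin{itemize}
\item[(i)] $\tau$ is purely approximable with some size sequence if and only if no cycle has all its premia positive.
\item[(ii)] The following are equivalent: (a) $\tau$ is purely approximable with every size sequence; (b) $\tau$ is purely approximable with equal sizes; (c) no cycle has a positive total premium.
\end{itemize}
\end{thm}

Let $R_\tau=R(f)$, where $f$ is any pure profile with summary $\tau$. When $A$ is finite, $R_\tau$ is the least value of $\max_aw_a/\min_aw_a$ over the solutions $y\in\bR^S$, $w\in(0,\infty)^S$ of the Afriat inequalities
\begin{equation}\label{eq-afriat}
y_b+w_a\,\pi(b,a)\le y_a\qquad\text{for all distinct }a,b\in S,
\end{equation}
and it is infinite if there is no solution; see Remark~\ref{rmk-lp}. It can therefore be computed by linear programming.

\subsection{Unperturbed games}

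The necessary conditions above apply in particular to unperturbed games. The converse is harder for these games, because the players' own choices must generate the function $y$. This requires control of the societal summary up to an error of smaller order than $1/n$.

\begin{defn}[Diffuse sizes]
A size sequence is \emph{diffuse} if the measures $\nu^n=\sum_i\lambda^n(i)\,\delta_{n\lambda^n(i)}$ converge weakly to an atomless probability measure $\nu$ on $[0,\infty)$ whose support is an interval.
\end{defn}

For instance, let $Y_1,Y_2,\dots$ be i.i.d.\ positive random variables with finite mean, whose law is atomless and has an interval as its support. By the law of large numbers, the sizes $Y_i/(Y_1+\dots+Y_n)$ are almost surely diffuse.

\begin{thm}\label{thm-exact}
Let $A$ be finite and let $\tau$ be a regular equilibrium distribution.
\begin{itemize}
\item[(i)] Suppose that every cycle has at least one negative premium. Then $R_\tau<\infty$, and there is a size sequence with $\kappa^n\to R_\tau$ for which the unperturbed games have, for all large $n$, strict pure strategy Nash equilibria $f^n$ with $s(f^n)\to\tau$.
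\item[(ii)] Suppose that every cycle has a negative total premium. Then such equilibria exist for every diffuse size sequence.
\end{itemize}
\end{thm}

In the absence of ties, the necessary and the sufficient conditions meet.

\begin{cor}\label{cor-exact}
Let $A$ be finite and let $\tau$ be regular. Suppose that no cycle has a zero premium or a zero total premium. Then $\tau$ is the limit of the summaries of pure strategy Nash equilibria of the unperturbed games
\begin{itemize}
\item[(i)] for some size sequence if and only if no cycle has all its premia positive;
\item[(ii)] for every diffuse size sequence if and only if no cycle has a positive total premium.
\end{itemize}
\end{cor}

Adding a shared bonus $\int h\,\dd\sigma$ to $u$ changes $\pi(b,a)$ by $h(b)-h(a)$. It leaves the equilibria of $G$, the map $J$ and all total premia unchanged. If the values of $h$ are far enough apart, every cycle acquires a negative premium. Hence \emph{every} regular equilibrium distribution of a finite-action game becomes a limit of strict pure equilibria for a suitable shared bonus and suitable sizes.

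The required size ratio can be exponential in the number of actions, even when the premia between distinct actions take only two values.

\begin{exam}
Let $A=\{1,\dots,k\}$ with $k\ge2$. Let $\pi(b,a)$ equal $2$, $0$ or $-1$ according as $b>a$, $b=a$ or $b<a$. These are the premia of $u(b,\sigma)=-\sum_a\pi(b,a)\bigl(\sigma(a)-1/k\bigr)$. The uniform distribution $\tau$ is a regular equilibrium distribution, since $\xi\cdot J\xi=|\xi|^2/2$, and Theorem~\ref{thm-exact}(i) applies. By \eqref{eq-afriat}, $y_a-y_{a+1}\ge2w_a$ and $y_1-y_b\le w_b$. Thus $w_b\ge2(w_1+\dots+w_{b-1})$ for $b\ge2$. Equality in all these inequalities gives a solution of \eqref{eq-afriat}, so $R_\tau=2\cdot3^{k-2}$.
\end{exam}

\section{Extensions}\label{sec-ext}

\subsection{Randomized strategies in unperturbed games}

Theorem~\ref{thm-exact}(i) has a counterpart for randomized profiles.

\begin{prop}\label{prop-mixed}
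Let $A$ be finite, and let $g$ be a Nash equilibrium whose summary $\tau$ is regular. Suppose that $\mu_g=\sum_{j=1}^mp_j\delta_{x_j}$ with all $p_j>0$, and let $S_j=\supp x_j$. Suppose that $y\in\bR^S$ and $w\in(0,\infty)^m$ satisfy the following conditions.
\begin{itemize}
\item[(a)] For each $j$, the set of maximizers of $y+w_j\Pi x_j$ on $S$ is exactly $S_j$.
\item[(b)] The linear map $L\colon\bR^S\times\prod_j\bR^{S_j}\to\prod_jT_{S_j}\times\bR^S$ given by
\[
L(y',z')=\Bigl(\bigl(P_{S_j}(y'+\Pi z'_j)\bigr)_{j=1}^m,\ \sum_j\frac{p_j}{w_j}z_j'\Bigr)
\]
is onto.
\end{itemize}
Then some unperturbed approximation with $\kappa^n\to\max_jw_j/\min_jw_j$ has Nash equilibria $g^n$ with $\mu_{g^n}\to\mu_g$. Condition (b) holds automatically if the quadratic form $\xi\cdot J\xi$ is positive definite or negative definite on $T_S$.
\end{prop}

These conditions are only sufficient. We do not know whether, for generic finite-action games, every approximable randomized profile can be approximated without perturbations.

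\subsection{Several types of players}

Suppose that there are finitely many types $\theta$, each with a nonempty compact feasible set $A_\theta\subseteq A$ and a continuously differentiable payoff function $u_\theta$. In a faithful approximation, each player has a type and the term $\phi^n$ may depend on it. Let $\mu_g$ now be the joint distribution of type and strategy. In a trade, all participants have the same type $\theta$, each pair $(\theta,x_j)$ lies in $\supp\mu_g$, and gains are computed from the premia of $u_\theta$.

\begin{prop}\label{prop-types}
With these definitions, Theorem~\ref{thm-main} holds for games with finitely many types.
\end{prop}

\section{An application: sizes and equilibrium selection}\label{sec-app}

\citet{CWX2020} select the equilibria of $G$ that are limit points of equilibria of a given sequence $\{G^n\}$, and they prove that some equilibrium is always selected. An analyst may know the payoff function and know that the players are small, without knowing their relative sizes. Is there always an equilibrium that is selected whatever the sizes are? The answer is no, even for affine payoffs.

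\begin{exam}\label{exam-select}
Let $A=\{-1,0,1\}$, let $\bar a(\sigma)=\sigma(1)-\sigma(-1)$ be the mean action, and let
\[
u(a,\sigma)=-a\,\bar a(\sigma)+3\sigma(1)-5\sigma(-1).
\]
Each player wants to lean against the mean and receives a shared bonus. The equilibrium distributions are those with mean zero, namely $\tau_p=(p,1-2p,p)$ for $p\in[0,1/2]$.
\end{exam}

\begin{prop}\label{prop-select}
In Example~\ref{exam-select}, for every $p\in[0,1/2]$ there is a size sequence with $\kappa^n\le8$ such that every sequence of Nash equilibria $g^n$ of the unperturbed games satisfies $s(g^n)\to\tau_p$. For $p=0$, equal sizes have this property.
\end{prop}

For each of these size sequences the criterion makes a unique prediction. As the sizes vary, that prediction runs through the entire set of equilibrium distributions.

\section{Related literature}\label{sec-lit}

The closed graph property goes back to \citet{Green1984} and \citet{Housman1988}; see also \citet{QY2014} and \citet{HSS2017}. We use the model of \citet{CWX2020}, who treat randomized strategies. \citet{CSSS2023} prove convergence of mixed equilibria of congestion games with unequal vanishing weights. These results show that limits of equilibria are equilibria, while we ask which equilibria are limits.

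In that direction, it is well known that large finite games have approximate pure equilibria under suitable continuity assumptions \citep{Rashid1983,Kalai2004}, and that equilibria of a large game induce approximate equilibria of finite games (see, for example, \citealp{CWX2024}). A fixed tolerance hides the effects studied here. The closest results on exact equilibria are those of \citet{CP2020,CP2021} and \citet{NST2020}. Carmona and Podczeck obtain pure equilibria for generic distributions of payoff functions, and they implement equilibrium distributions of a large game through suitably chosen finite games. Their results do not decide the question for a given population of identical players; compare Remark~\ref{rmk-sharp}. Nutz, San Martin and Tan study an optimal stopping game with equal players and random signals, in which some mean field equilibria are limits and others are not. We are not aware of an earlier characterization of limit profiles in terms of sizes.

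Unequal weights are usually seen as an obstacle to pure equilibria in congestion games \citep{Milchtaich1996,HK2012}. Our results identify a setting in which they help. They sort players who would otherwise be indifferent, as payoff shocks do in \citet{Harsanyi1973}. The effect of a player's own move on payoffs in a finite population is familiar from evolutionary game theory \citep{Sandholm2010}.

The duality arguments that we use are classical. The link between acyclicity and the system \eqref{eq-afriat} is due to \citet{Afriat1967}, and the potential in the proof of Theorem~\ref{thm-pure} is that of \citet{Rockafellar1966}. \citet{EG2013} relate Afriat's theorem to Pareto efficiency in the housing problem. Assignment of lotteries is studied by \citet{HZ1979}, successive tiers of Pareto weights by \citet{CKKR2024}, and the duality between gain--loss ratios and bounds on weights, in asset pricing, by \citet{BL2000}. Our contribution is to show that these notions govern the convergence of exact Nash equilibria, with the sizes of the players as the multipliers.

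\section{Appendix}\label{sec-proofs}

\subsection{Proof of Claim~\ref{claim-rsp}}

Payoffs are affine. Hence, at a pure profile with summary $\sigma$, a player of size $w$ who moves from $a$ to $b$ gains exactly $u(b,\sigma)-u(a,\sigma)+w\pi(b,a)$. Here $\pi(\sci,\ro)=\pi(\pa,\sci)=2$, $\pi(\pa,\ro)=1$ and $\pi(a,b)=-\pi(b,a)$.

By Claim~2 and Corollary~1 of \citet{CWX2020}, the summaries of any sequence of equilibria converge to the uniform distribution. So for large $n$, a pure equilibrium uses all three actions. Take one player at each action, with sizes $w_\ro,w_\sci,w_\pa$. Adding their gains from the moves $\ro\to\sci$, $\sci\to\pa$ and $\pa\to\ro$ gives $2w_\ro+2w_\sci-w_\pa\le0$. Thus $\kappa^n\ge4$.

Conversely, let $m\ge1$ and $\varepsilon=1/(12m+2)$. Put $4m$ players of size $\varepsilon$ at $\ro$, another $4m+2$ of size $\varepsilon$ at $\sci$, and $m$ of size $4\varepsilon$ at $\pa$. Then $u_0(\cdot,\sigma)=(2\varepsilon,0,-2\varepsilon)$. The move $\ro\to\pa$ gains $-3\varepsilon$, the move $\pa\to\sci$ gains $-6\varepsilon$, and the other four moves gain zero. \qed

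\subsection{Proof of the main theorem}

We first prove three lemmas. An equilibrium distribution $\tau$ is fixed throughout.

\subsubsection{Lemmas}

Let $\{\varphi_l\}$ be dense in the unit ball of $C(A)$, and metrize $\cM(A)$ by $\rho(\sigma,\sigma')=\sum_{l\ge1}2^{-l}|\int\varphi_l\,\dd(\sigma-\sigma')|$. The maps $\sigma\mapsto u(\cdot,\sigma)$ and $\sigma\mapsto\pi_\sigma$ are bounded and uniformly continuous in the sup-norm. They therefore have a common concave nondecreasing modulus of continuity $\omega$, with $\omega(t)\to0$ as $t\to0$.

\begin{lem}\label{lem-expand}
Let $g^n$ be any profile of the unperturbed game. The expected payoff of player $i$ from action $b$ against $g^n_{-i}$ is
\begin{equation}\label{eq-expand}
V^n(b)+\lambda^n(i)\bigl[\pi(b,g^n(i))+r_i^n(b)\bigr],
\end{equation}
where $V^n,r^n_i\in C(A)$, the function $V^n$ does not depend on $i$, and
\[
\|V^n-u(\cdot,s(g^n))\|\le\omega\bigl(\sqrt{\bar\lambda^n}\bigr),\qquad
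\|r^n_i\|\le\omega\bigl(\rho(s(g^n),\tau)+3\sqrt{\bar\lambda^n}\bigr).
\]
If $g^n$ is pure, then $V^n=u(\cdot,s(g^n))$.
\end{lem}

\begin{proof}
Let $X_j$, $j\in I^n$, be independent with laws $g^n(j)$. Put $\hat\sigma=\sum_j\lambda^n(j)\delta_{X_j}$ and $V^n(b)=\bE\,u(b,\hat\sigma)$. The variable $\int\varphi_l\,\dd\hat\sigma$ has mean $\int\varphi_l\,\dd s(g^n)$ and variance at most $\sum_j\lambda^n(j)^2\le\bar\lambda^n$. Hence $\bE\,\rho(\hat\sigma,s(g^n))\le\sqrt{\bar\lambda^n}$, and Jensen's inequality gives the first bound.

Let $\hat\sigma_t=\hat\sigma+t\lambda^n(i)(\delta_b-\delta_{X_i})$ for $t\in[0,1]$. The payoff in question is $\bE\,u(b,\hat\sigma_1)$. By \eqref{eq-diff},
\[
u(b,\hat\sigma_1)=u(b,\hat\sigma)+\lambda^n(i)\int_0^1\pi_{\hat\sigma_t}(b,X_i)\,\dd t .
\]
So \eqref{eq-expand} holds with $r^n_i(b)=\bE\int_0^1(\pi_{\hat\sigma_t}-\pi)(b,X_i)\,\dd t$. Since $\rho(\hat\sigma_t,\hat\sigma)\le2\bar\lambda^n$, Jensen's inequality gives the second bound.
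\end{proof}

Let $x_1,\dots,x_m\in\cM(A)$ and $\eta\ge0$. We call $(y,w)\in C(A)\times[0,\infty)^m$ an \emph{$\eta$-certificate} for this list if
\begin{equation}\label{eq-cert}
y(b)+w_j\pi(b,x_j)\le y(a)+w_j\pi(a,x_j)+\eta w_j
\quad\text{for all } j,\ a\in\supp x_j,\ b\in A .
\end{equation}
A positive multiple of an $\eta$-certificate is again an $\eta$-certificate.

\begin{lem}\label{lem-dual}
Let $s(g)=\tau$ and $x_1,\dots,x_m\in\supp\mu_g$.
\begin{itemize}
\item[(i)] If there is no improving trade at $g$, then for every $\eta>0$ there is an $\eta$-certificate with all $w_j>0$.
\item[(ii)] If $R(g)<\infty$, then there is a $0$-certificate with $w\in[1,R(g)]^m$.
\end{itemize}
\end{lem}

\begin{proof}
Let $D\subseteq\bR^m$ be the set of gain vectors of the trades that start from $x_1,\dots,x_m$. It is compact and convex, and it contains $0$.

\medskip\noindent\textbf{Step 1.}
Suppose that $w\ge0$ and $w\cdot\Delta\le0$ for all $\Delta\in D$. We show that $(y,w)$ is a $0$-certificate for some $y$. The assumption says that the measure $\frac1m\sum_j\delta_j\otimes x_j$ on $\{1,\dots,m\}\times A$ maximizes the integral of $(j,b)\mapsto w_j\pi(b,x_j)$ among all measures with the same marginals. For a continuous function on a product of compact metric spaces, Kantorovich duality holds and the dual problem has a continuous solution \citep[Proposition~1.11 and Theorem~1.39]{Santambrogio2015}. Thus there are $y\in C(A)$ and numbers $\beta_j$ such that $y+w_j\pi(\cdot,x_j)\le\beta_j$ on $A$, with equality $x_j$-almost everywhere. By continuity, equality holds on $\supp x_j$.

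\medskip\noindent\textbf{Step 2.}
Let $R=R(g)<\infty$. For every $\Delta\in D$,
\[
\min_{w\in[1,R]^m}w\cdot\Delta=\sum_j\Delta_j^+-R\sum_j\Delta_j^-\le0 .
\]
By the minimax theorem, a single $w\in[1,R]^m$ satisfies $w\cdot\Delta\le0$ on $D$. Step~1 now gives (ii).

\medskip\noindent\textbf{Step 3.}
We prove (i) by induction on $m$. The set $D$ is disjoint from $(0,\infty)^m$. By separation, there is a nonzero $w^0\ge0$ with $w^0\cdot\Delta\le0$ on $D$. Step~1 gives a $0$-certificate $(y^0,w^0)$. Let $Z=\{j:w^0_j=0\}$. If $Z$ is empty, as it must be when $m=1$, we are done.

Otherwise, the induction hypothesis gives an $\eta$-certificate $(y',w')$ with positive weights for the shorter list $(x_j)_{j\in Z}$. Put $y=y^0+\varepsilon y'$. Put $w_j=\varepsilon w_j'$ for $j\in Z$ and $w_j=w_j^0$ for $j\notin Z$. For $j\in Z$ and $a\in\supp x_j$ we have $y^0(b)\le y^0(a)$, and adding $\varepsilon$ times the inequality for $(y',w')$ gives \eqref{eq-cert}. For $j\notin Z$, \eqref{eq-cert} holds as soon as $2\varepsilon\|y'\|\le\eta w^0_j$. So any small $\varepsilon>0$ works.
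\end{proof}

\begin{rmk}\label{rmk-lp}
Conversely, let $(y,w)$ be a $0$-certificate for $x_1,\dots,x_m$. For any trade that starts from this list, integrating \eqref{eq-cert} gives $\int y\,\dd(z_j-x_j)+w_j\Delta_j\le0$. Summing gives $\sum_jw_j\Delta_j\le0$. When $A$ is finite, the same computation shows that each solution of \eqref{eq-afriat} satisfies $R_\tau\le\max_aw_a/\min_aw_a$. Together with Lemma~\ref{lem-dual}(ii), applied to the list $(\delta_a)_{a\in S}$, this proves the formula for $R_\tau$ in Section~\ref{sec-main}.
\end{rmk}

\begin{lem}\label{lem-realize}
Fix a size sequence. Let $g^n$ be profiles with $s(g^n)\to\tau$ in which every strategy is concentrated on $\BR(\tau)$. Suppose that $(y^n,\lambda^n)$ is an $\eta_n$-certificate for the list $(g^n(i))_{i\in I^n}$, where $\|y^n\|\to0$ and $\eta_n\to0$. Then the $g^n$ are Nash equilibria of a faithful approximation with these sizes.
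\end{lem}

\begin{proof}
Let $F_i=y^n/\lambda^n(i)+\pi(\cdot,g^n(i))$, and let $c_i$ be the minimum of $F_i$ on $\supp g^n(i)$. By \eqref{eq-cert}, $F_i\le c_i+\eta_n$ on $A$. With the notation of Lemma~\ref{lem-expand}, put
\[
\phi^n=u(\cdot,\tau)-V^n+y^n,\qquad\psi_i^n=-r_i^n-(F_i-c_i)^+ .
\]
Then $\|\phi^n\|\to0$ and $\max_i\|\psi_i^n\|\le\eta_n+o(1)$. In the perturbed game, the payoff of player $i$ from $b$ is
\[
u(b,\tau)+\lambda^n(i)\min\{F_i(b),c_i\}.
\]
Every point of $\supp g^n(i)$ maximizes both terms.
\end{proof}

\begin{rmk}\label{rmk-sharp}
The pair $(0,\lambda^n)$ is a $2\|\pi\|$-certificate for every profile. Suppose that Definition~\ref{defn-faithful} only required the $\psi^n_i$ to be uniformly bounded. Given any Nash equilibrium $g$ and any size sequence, choose $g^n$ with values in $\supp\mu_g$ and $\mu_{g^n}\to\mu_g$. The preceding proof then makes each $g^n$ a Nash equilibrium. Thus every equilibrium would be approximable.
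\end{rmk}

\subsubsection{Proof of Theorem~\ref{thm-main}}

We prove the necessary conditions in Steps~1 and~2, and the sufficient conditions in Step~3.

\medskip\noindent\textbf{Step 1.}
Let $g^n$ be Nash equilibria of a faithful approximation with $\mu_{g^n}\to\mu_g$, possibly along a subsequence. Then $s(g^n)\to\tau$. Fix a trade $(x_j,z_j)_{j=1}^m$ at $g$. We transfer it to $G^n$. Since $x_j\in\supp\mu_g$, there are players $i^n_j$, not necessarily distinct, such that $x_j^n=g^n(i_j^n)\to x_j$.

Let $\bar x=\frac1m\sum_jx_j$ and $\bar x^n=\frac1m\sum_jx^n_j$. As $A$ is compact, the Wasserstein distance $W_1$ metrizes weak convergence, so $W_1(\bar x,\bar x^n)\to0$. Write an optimal coupling of these measures as $\bar x(\dd a)\,Q^n(a,\dd b)$, and put $z_j^n=\int Q^n(a,\cdot)\,z_j(\dd a)$. Then $\sum_jz_j^n=\sum_jx_j^n$. Since $z_j\le m\bar x$, we also have $W_1(z_j,z_j^n)\le mW_1(\bar x,\bar x^n)\to0$.

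\medskip\noindent\textbf{Step 2.}
Player $i_j^n$ does not gain by switching to $z_j^n$. By Lemma~\ref{lem-expand}, faithfulness and the continuity of $\pi$,
\[
\int(V^n+\phi^n)\,\dd(z^n_j-x_j^n)+\lambda^n(i_j^n)\bigl(\Delta_j+o(1)\bigr)\le0 .
\]
When we sum over $j$, the integrals cancel exactly. Hence
\begin{equation}\label{eq-sum}
\sum_j\lambda^n(i_j^n)\bigl(\Delta_j+o(1)\bigr)\le0 .
\end{equation}
So the trade is not improving. If $R=\liminf_n\kappa^n$ is finite, divide \eqref{eq-sum} by $\min_i\lambda^n(i)$. The coefficients then lie in $[1,\kappa^n]$. Passing to the limit along a subsequence with $\kappa^n\to R$ gives $\sum_j\Delta_j^+\le R\sum_j\Delta_j^-$. As the trade was arbitrary, $R(g)\le R$.

\medskip\noindent\textbf{Step 3.}
Suppose that there is no improving trade, which is in particular the case if $R(g)<\infty$. Choose finitely supported measures $\mu_l\to\mu_g$ whose atoms lie in $\supp\mu_g$. These atoms are concentrated on $\BR(\tau)$, because the measures concentrated on a closed set form a closed set.

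Fix $l$ and write $\mu_l=\sum_jp_j\delta_{x_j}$. Lemma~\ref{lem-dual} gives a $(1/l)$-certificate $(y,w)$ with positive weights, which we take in $[1,R(g)]$ if $R(g)<\infty$. Divide $I^n$ into classes of $N_j^n$ players, so that the limits of $N_j^n/n$ are proportional to $p_j/w_j$. Let $\varepsilon_n=1/\sum_jN_j^nw_j$. Give each player in class $j$ the size $\varepsilon_nw_j$ and the strategy $x_j$, and put $y^n=\varepsilon_ny$. Then $(y^n,\lambda^n)$ is a $(1/l)$-certificate for the resulting profile $g^n$. As $n\to\infty$, we have $\bar\lambda^n\to0$, $\|y^n\|\to0$ and $\mu_{g^n}\to\mu_l$.

Now let $l$ tend to infinity sufficiently slowly with $n$. Then $\mu_{g^n}\to\mu_g$, and Lemma~\ref{lem-realize} applies. If $R(g)<\infty$, then $\kappa^n\le R(g)$ by construction. \qed

\subsubsection{Proof of Corollary~\ref{cor-thin}}

(i) Let $x,x'\in\supp\mu_g$ have support $B$, and let $v=P_B\Pi x$ and $v'=P_B\Pi x'$. For every small $d\in T_B$, the move to $x+d$ and $x'-d$ is a trade with gains $d\cdot v$ and $-d\cdot v'$. If $v$ and $v'$ were linearly independent, some such trade would be improving. So all the vectors $P_B\Pi x$ lie on one line. If $R(g)=1$, then $d\cdot(v-v')\le0$ for all $d\in T_B$, so $v=v'$. Both assertions follow, since $P_B\Pi$ is injective on the affine hull of $\cM(B)$.

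(ii) Suppose that $\mu_g\ne\delta_\tau$. Conditional on $x\neq\tau$, the measure $\mu_g$ still has mean $\tau$. In finite dimensions, the mean of a probability measure lies in the convex hull of any set of full measure. Hence there are finitely many points $x_j=\tau+\xi_j\in\supp\mu_g$ with $\xi_j\in T_S\setminus\{0\}$, and weights $\alpha_j>0$ summing to one, such that $\sum_j\alpha_j\xi_j=0$. For small $\varepsilon>0$, the lotteries
\[
z_j=(1-\alpha_j)x_j+\alpha_j(\tau-\varepsilon J\xi_j)
\]
define a trade. As $P_S\Pi x_j=-J\xi_j$, its gains are $\alpha_j\bigl(\xi_j\cdot J\xi_j+\varepsilon|J\xi_j|^2\bigr)>0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm-pure}}

Let $f$ be a pure profile with summary $\tau$. Then $\supp\mu_f=\{\delta_a:a\in S\}$. For pure profiles $f^n$, the conditions $\mu_{f^n}\to\mu_f$ and $s(f^n)\to\tau$ are equivalent. Each cycle defines a trade $(\delta_{a_j},\delta_{a_{j+1}})_j$ whose gains are its premia.

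(i) Consider an improving trade that starts from $\delta_{a_1},\dots,\delta_{a_m}$. Each $z_j$ is concentrated on $\{a_1,\dots,a_m\}$, so for each $j$ there is an $l$ with $\pi(a_l,a_j)>0$. Following these moves leads to a cycle with positive premia. Thus an improving trade exists exactly when such a cycle exists. The assertion follows from Theorem~\ref{thm-main}(i), because Step~3 of its proof uses only strategies in $\supp\mu_f$, which are pure.

(ii) Clearly (a) implies (b). By Theorem~\ref{thm-main}(ii), (b) implies $R(f)=1$, which implies (c). Assume (c), and define for $b\in A$
\[
h(b)=\sup\Bigl\{\sum_{l=1}^m\pi(a_l,a_{l-1}) : m\ge1,\ a_0,\dots,a_{m-1}\in S,\ a_m=b\Bigr\}.
\]
A closed walk in $S$ splits into cycles and trivial steps, so its total premium is at most zero. Applying this to the walk $a_0,\dots,a_{m-1},a_0$ gives $h\le2\|\pi\|$. As a finite-valued supremum of an equicontinuous family, $h$ is continuous. Appending one step to a walk gives
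\begin{equation}\label{eq-potential}
\pi(b,a)\le h(b)-h(a)\qquad\text{for all }a\in S,\ b\in A .
\end{equation}

Fix a size sequence. Given a finitely supported probability measure on $S$, list its atoms in nondecreasing order of $h$ and the players in nondecreasing order of size. Assign consecutive blocks of players to the atoms, matching each mass to within $2\bar\lambda^n$. Letting the measure tend slowly to $\tau$, we obtain profiles $f^n\colon I^n\to S$ such that $s(f^n)\to\tau$ and
\[
h(f^n(i))<h(f^n(i'))\quad\Longrightarrow\quad\lambda^n(i)\le\lambda^n(i').
\]
Define the convex function
\[
c^n(t)=\int_0^t\max\{\lambda^n(i):h(f^n(i))\le v\}\,\dd v,
\]
where $\max\emptyset=0$. By the displayed implication, $\lambda^n(i)$ is a subgradient of $c^n$ at $h(f^n(i))$. Put $y^n=-c^n\circ h$, so that $\|y^n\|\le\bar\lambda^n\|h\|\to0$. For $a=f^n(i)$ and $b\in A$, \eqref{eq-potential} gives
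\[
y^n(b)+\lambda^n(i)\pi(b,a)\le-c^n(h(b))+\lambda^n(i)\bigl(h(b)-h(a)\bigr)\le y^n(a).
\]
So $(y^n,\lambda^n)$ is a $0$-certificate, and Lemma~\ref{lem-realize} gives (a). \qed

\subsection{Proofs of Theorem~\ref{thm-exact} and Corollary~\ref{cor-exact}}

Both parts of the theorem use the following lemma.

\begin{lem}\label{lem-strict}
Let $A$ be finite and $\tau$ regular. Fix a size sequence, $y\in\bR^S$ and $c>0$, and let $\xi=J^{-1}P_Sy$. Suppose that the profiles $f^n\colon I^n\to S$ satisfy $s(f^n)=\tau+\xi/n+o(1/n)$. Suppose also that, for large $n$,
\[
y_b+w\,\pi(b,a)\le y_a-c(1+w)\qquad\text{for all }b\in S\setminus\{a\}
\]
whenever a player of size $w/n$ plays $a$. Then, for all large $n$, $f^n$ is a strict Nash equilibrium of the unperturbed game.
\end{lem}

\begin{proof}
Since $P_Su(\cdot,\tau)=0$, we have $nP_Su(\cdot,s(f^n))\to J\xi=P_Sy$. Consider a player of size $w/n$ who moves from $a$ to $b\in S\setminus\{a\}$. By Lemma~\ref{lem-expand}, $n$ times her gain is
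\[
y_b-y_a+w\,\pi(b,a)+(1+w)\,o(1),
\]
where $o(1)$ is uniform over players. This is negative for large $n$. The gain from a move to $b\notin S$ converges, uniformly over the players at $a$, to $u(b,\tau)-u(a,\tau)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}(i)]
The moves between distinct actions of $S$ with nonnegative premium contain no cycle. So we can label $S=\{1,\dots,k\}$ in such a way that $\pi(b,a)<0$ whenever $b<a$. Put $y_1=0$ and $w_1=1$. For $a=2,\dots,k$ in turn, choose $y_a<\min_{b<a}\{y_b-w_b\pi(a,b)\}$, and then choose $w_a>0$ so large that $y_b+w_a\pi(b,a)<y_a$ for all $b<a$. This solves \eqref{eq-afriat} with strict inequalities.

By Remark~\ref{rmk-lp}, $R_\tau$ is finite and is attained by a solution of \eqref{eq-afriat}. Fix $\varepsilon>0$. Adding to that solution a small multiple of the strict one gives a strict solution, again denoted by $(y,w)$, with $\max_aw_a/\min_aw_a<R_\tau+\varepsilon$. Rescale it so that $\sum_a\tau(a)/w_a=1$.

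Let $\xi=J^{-1}P_Sy$. Choose integers $N_a^n$ with sum $n$ and $N_a^n/n\to\tau(a)/w_a$. Let $N_a^n$ players play $a$, each with size $(\tau(a)+\xi_a/n)/N_a^n$. The summary is exactly $\tau+\xi/n$, and $n$ times the size of a player at $a$ tends to $w_a$. So Lemma~\ref{lem-strict} applies, and $\kappa^n<R_\tau+\varepsilon$ for large $n$. Letting $\varepsilon$ tend to zero slowly with $n$ gives $\limsup_n\kappa^n\le R_\tau$. Theorem~\ref{thm-main}(ii) gives $\liminf_n\kappa^n\ge R_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}(ii)]
Let $k=|S|$. If $k=1$, Lemma~\ref{lem-strict} applies at once, so assume $k\ge2$. Call $n\lambda^n(i)$ the rescaled size of player $i$. In Step~1 we sort the players by size, leaving a band around each threshold in which either of two actions is acceptable. In Step~2 we use the players in the bands to adjust the summary.

\medskip\noindent\textbf{Step 1.}
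For small $\gamma>0$, all total premia remain negative when $2\gamma$ is added to each premium between distinct actions. Apply the construction of \eqref{eq-potential} to these modified premia, and perturb $h$ slightly to make it injective on $S$. We may then label $S=\{1,\dots,k\}$ so that $h_1<\dots<h_k$ and
\[
\pi(b,a)\le h_b-h_a-\gamma\qquad\text{for all distinct }a,b\in S .
\]
For $1\le l<k$, define $t_l$ by $\nu([0,t_l])=\tau(1)+\dots+\tau(l)$. The points $t_1<\dots<t_{k-1}$ lie in the interior of $\supp\nu$. Put $t_0=0$ and $t_k=\infty$. Let $y_1=0$ and $y_{l+1}=y_l-t_l(h_{l+1}-h_l)$. Then
\[
(y_{l+1}+wh_{l+1})-(y_l+wh_l)=(w-t_l)(h_{l+1}-h_l),
\]
so action $l$ maximizes $y+wh$ when $t_{l-1}\le w\le t_l$. For such $w$,
\[
\Sigma_l(w):=\min_{b\in S\setminus\{l\}}\{y_l-y_b-w\,\pi(b,l)\}\ge\gamma w .
\]
Also $\Sigma_1(0)>0$, because $y$ is strictly decreasing. By continuity, there are $c,\delta>0$ such that
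\begin{equation}\label{eq-slack}
\Sigma_l(w)\ge c(1+w)\qquad\text{whenever }w\ge0\text{ and }t_{l-1}-\delta\le w\le t_l+\delta .
\end{equation}
Reduce $\delta$ so that the bands $H_l=[t_l-\delta,t_l+\delta]$, $1\le l<k$, are disjoint and lie in the interior of $\supp\nu$. Let every player whose rescaled size lies in $(t_{l-1},t_l)$ and outside the bands play $l$. Each player in $H_l$ will play $l$ or $l+1$. By \eqref{eq-slack}, the inequalities in Lemma~\ref{lem-strict} hold however the bands are split.

\medskip\noindent\textbf{Step 2.}
Let $\xi=J^{-1}P_Sy$. It remains to split the bands so that $s(f^n)=\tau+\xi/n+o(1/n)$. For this it suffices that, for each $l<k$, the rescaled sizes of the players in $H_l$ who play $l$ sum to $W_n+o(1)$, where
\[
W_n=n\bigl[\nu([0,t_l])-\nu^n([0,t_l-\delta))\bigr]+\xi_1+\dots+\xi_l .
\]
Fix $l$, and let $w_1\le\dots\le w_N$ be the rescaled sizes in $H_l$. Their sum is $n\nu^n(H_l)$, while $W_n/n$ tends to $\nu([t_l-\delta,t_l])$, which lies strictly between $0$ and $\nu(H_l)$. Every nondegenerate subinterval of $H_l$ has positive $\nu$-measure, so the number of players in it tends to infinity. Hence the largest gap $\varepsilon_n=\max_i(w_{i+1}-w_i)$ tends to zero, and $w_{N+1-i}-w_i\to2\delta$ for each fixed $i$.

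Let $r$ be the largest integer with $\underline W:=w_1+\dots+w_r\le W_n$. Then $r\to\infty$, $N-r\to\infty$ and $W_n<\underline W+t_l+\delta$. Let $\overline W$ be the sum of the $r$ largest $w_i$. We have
\[
\overline W-\underline W=\sum_{i=1}^{\min\{r,N-r\}}(w_{N+1-i}-w_i)\longrightarrow\infty,
\]
since all terms are nonnegative and each fixed term tends to $2\delta$. Thus $\underline W\le W_n\le\overline W$ for large $n$. We can pass from the $r$ lowest indices to the $r$ highest by repeatedly replacing an index $i$ in the set with an index $i+1$ outside it. Each replacement changes the sum by at most $\varepsilon_n$. So some set of $r$ players has a sum within $\varepsilon_n$ of $W_n$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-exact}]
In the absence of ties, the two ``if'' parts are Theorem~\ref{thm-exact}. The ``only if'' part of (i) follows from Theorem~\ref{thm-pure}(i). If some cycle has a positive total premium, then $R_\tau>1$. Choose $\varepsilon>0$ with $1+\varepsilon<R_\tau$. Sizes proportional to $1+\varepsilon i/n$, $i=1,\dots,n$, are diffuse and have $\kappa^n\le1+\varepsilon$. By Theorem~\ref{thm-main}(ii), $\tau$ is not a limit of pure equilibria for these sizes.
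\end{proof}

\subsection{Proofs of Propositions~\ref{prop-mixed} and~\ref{prop-types}}

\begin{proof}[Proof of Proposition~\ref{prop-mixed}]
We parametrize the sizes and strategies in Step~1, solve the indifference conditions in Step~2, and treat the definite case in Step~3. Here $|\cdot|$ is the Euclidean norm.

\medskip\noindent\textbf{Step 1.}
Rescale $(y,w)$ so that the numbers $q_j=p_j/w_j$ sum to one. This preserves (a) and (b). With $z_j=w_jx_j$, we have $L(y,z)=(0,\tau)$. Divide $I^n$ into classes of $N_j^n$ players with $N_j^n/n\to q_j$. Let $L_n$ be $L$ with $N_j^n/n$ in place of $q_j$. By (b), the maps $L_n$ have uniformly bounded linear right inverses $Q_n$ for large $n$.

Fix a small $\delta>0$, and let $\delta'\in(0,\delta]$ be chosen below. Let $\Omega$ be the set of $(e,\xi)\in\prod_jT_{S_j}\times T_S$ with $|e_j|\le\delta$ for all $j$ and $|\xi|\le\delta'$. For $(e,\xi)\in\Omega$, put
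\[
(y',z')=(y,z)+Q_n\bigl((e,\tau+\xi)-L_n(y,z)\bigr).
\]
Then $L_n(y',z')=(e,\tau+\xi)$. For large $n$, the point $(y',z')$ is within $C\delta$ of $(y,z)$, where $C$ depends on neither $\delta$ nor $n$. In particular, $z_j'$ is positive on $S_j$. Let $w_j'$ be its coordinate sum. Give each player in class $j$ the size $w_j'/n$ and the strategy $z_j'/w_j'$. The sizes sum to one, and the summary is $\tau+\xi$. By Lemma~\ref{lem-expand}, a player in class $j$ faces the payoffs
\begin{equation}\label{eq-class}
V+\tfrac1n\bigl(\Pi z_j'+w_j'r_j\bigr)\quad\text{on }S,
\end{equation}
where $V$ and $r_j$ depend continuously on $(e,\xi)$.

\medskip\noindent\textbf{Step 2.}
By Lemma~\ref{lem-expand} and the definition of $J$, we can choose $\delta'$ so small that, for all large $n$ and everywhere on $\Omega$,
\[
|w_j'r_j|\le\delta\qquad\text{and}\qquad|\xi-J^{-1}P_Su(\cdot,\tau+\xi)|\le\delta'/2 .
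\]
Moreover, $V-y'/n-u(\cdot,\tau+\xi)$ tends to zero on $S$, uniformly over $\Omega$. So for large $n$, the continuous map
\[
(e,\xi)\longmapsto\Bigl(\bigl(-w_j'P_{S_j}r_j\bigr)_{j=1}^m,\ \xi-J^{-1}P_S(V-y'/n)\Bigr)
\]
sends $\Omega$ into itself. By Brouwer's theorem, it has a fixed point. There $V-y'/n$ is constant on $S$. Up to an additive constant, $n$ times \eqref{eq-class} therefore equals $y'+\Pi z_j'+w_j'r_j$. The projection of this vector onto $T_{S_j}$ is $e_j+w_j'P_{S_j}r_j=0$, so class $j$ is indifferent among the actions in $S_j$.

The same vector is within a constant multiple of $\delta$ of $y+w_j\Pi x_j$. By (a), the actions in $S\setminus S_j$ are strictly worse when $\delta$ is small. Since $\BR(\tau)=S$, so are the actions outside $S$ when $\delta$ is small and $n$ is large. Thus the profile is a Nash equilibrium. Letting $\delta$ tend to zero slowly with $n$ gives the stated limits.

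\medskip\noindent\textbf{Step 3.}
Suppose that $\xi\cdot J\xi$ is definite, and let $U=\sum_jT_{S_j}$. The map $L$ sends $U\times\prod_jT_{S_j}$ into $\prod_jT_{S_j}\times U$, which has the same dimension. If $(y',d)$ lies in the kernel of this restriction, then
\[
\sum_jq_j\,d_j\cdot Jd_j=-\sum_jq_j\,d_j\cdot\Pi d_j=y'\cdot\sum_jq_jd_j=0 .
\]
So every $d_j$ is zero. Then $y'\in U$ is orthogonal to $U$, so $y'=0$. The restriction is therefore bijective, and the range of $L$ contains $\prod_jT_{S_j}\times\{0\}$. The last component of $L$ is onto $\bR^S$, because the sets $S_j$ cover $S$. Hence $L$ is onto.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-types}]
Lemma~\ref{lem-expand} makes no use of the payoffs of the other players. It therefore holds for each $u_\theta$, with a function $V_\theta^n$ common to the players of type $\theta$. In Steps~1 and~2 of the proof of Theorem~\ref{thm-main}, choose all the players $i_j^n$ to have the type $\theta$ of the trade. The lotteries $z_j^n$ are feasible because they sum to $\sum_jx_j^n$, and the integrals of $V_\theta^n+\phi_\theta^n$ cancel as before.

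In Step~3, the classes are now indexed by pairs of a type and a strategy. Apply Lemma~\ref{lem-dual} to each type separately, with $A_\theta$ in place of $A$. This gives a weight for each class and a function $y_\theta$ for each type. Define the sizes from the weights as before, and carry out the construction of Lemma~\ref{lem-realize} for each type. The resulting perturbations extend from $A_\theta$ to $A$ with the same norms, by the Tietze theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-select}}

Consider a Nash equilibrium $g^n$, and put $M=\bar a(s(g^n))$ and $q_i=M/\lambda^n(i)$. The shared bonus is $\int(4b-b^2)\,\sigma(\dd b)$. Up to a term that does not depend on $a$, the payoff of player $i$ from $a$ is therefore
\[
\lambda^n(i)\,(t_ia-2a^2),\qquad\text{where }t_i=4+\bar a(g^n(i))-q_i\in[3-q_i,\,5-q_i].
\]
So she plays $1$ with certainty if $q_i<1$, and never plays $1$ if $q_i>3$. She never plays $-1$ if $q_i<5$, and plays $-1$ with certainty if $q_i>7$.

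Let $N=\max\{0,\lfloor8pn/(1+7p)\rfloor-1\}$. Take $N$ small players of size $\varepsilon$ and $n-N$ large players of size $8\varepsilon$, where $\varepsilon=1/(8n-7N)$. For $p=0$, all sizes are equal. The total size of the small players is $p_n=N\varepsilon$, which tends to $p$. Since $p\le1/2$, we have $1-2p_n=(8n-9N)\varepsilon\ge8\varepsilon$.

If $M<8\varepsilon$, then all large players play $1$, so $M\ge1-2p_n\ge8\varepsilon$. If $M>24\varepsilon$, then nobody plays $1$, so $M\le0$. Both cases are contradictory, so $8\varepsilon\le M\le24\varepsilon$. It follows that all small players play $-1$ with certainty, and that no large player ever does. Thus $s(g^n)$ gives mass $p_n$ to $-1$ and mass $p_n+M$ to $1$. As $M\to0$, we conclude that $s(g^n)\to\tau_p$. \qed

\end{document}
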